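\documentclass[conference,a4paper]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\DeclareMathOperator{\E}{\mathbf{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}

\begin{document}

\title{Consistency of the Plug-In Estimator of the Entropy Rate
  by Counting Collisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
  Cut a sample of a stationary ergodic process into blocks of length
  $k$, compute the entropy of their empirical distribution, and divide
  it by $k$. This is known to estimate the entropy rate $h$
  consistently if the sample has at least $2^{k(h+\epsilon)}$
  symbols. We give a short proof of this theorem. After a vanishing
  fraction of the blocks is discarded, few pairs of the remaining ones
  are equal, and this forces the empirical entropy to be large. The
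  proof rests on the Birkhoff ergodic theorem. It needs no coding, no
  packing or enumeration of typical strings, and no
  Shannon-McMillan-Breiman theorem. It also covers the critical sample
  size, and one more paragraph yields almost sure convergence.
\end{abstract}

\section{Results}
\label{secResults}

The most direct way to estimate the entropy rate of a process is to
substitute observed block frequencies for the unknown block
probabilities. For a fixed block length, the frequencies converge by
the ergodic theorem. To reach the entropy rate, however, the blocks
must grow with the sample, and ergodicity alone provides no speed of
convergence. The aim of this paper is to explain, as simply as we can,
why the substitution works nonetheless.

Let $(X_t)_{t\in\mathbb{Z}}$ be a stationary process with values in a
finite set $\X$. We write $X_s^t=(X_s,\dots,X_t)$, take logarithms to
base $2$, and put $H(p)=-\sum_w p(w)\log p(w)$ with $0\log 0=0$. The
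entropy of the distribution of $X_1^k$ is denoted by $H(k)$, and the
entropy rate is $h=\lim_{k\to\infty}H(k)/k$. A sample $X_1^n$ with
$n\ge k$ contains $N=\lfloor n/k\rfloor$ consecutive disjoint blocks
$B_i=X_{(i-1)k+1}^{ik}$. Their empirical distribution and the plug-in
estimator are
\begin{align}
  p_k(w,X_1^n)&=\frac{1}{N}\sum_{i=1}^N\one\{B_i=w\},\\
  H(k,X_1^n)&=H(p_k(\,\cdot\,,X_1^n)).
\end{align}
Every $B_i$ is distributed as $X_1^k$ and entropy is concave, so
\begin{align}
  \label{Bias}
  \E H(k,X_1^n)\le H(k).
\end{align}

We give a new proof of the main result of D\k{e}bowski
\cite[Theorem 1]{Debowski16}:
\begin{theorem}
  \label{theoMain}
  Suppose that $(X_t)_{t\in\mathbb{Z}}$ is stationary and ergodic,
  $\X$ is finite, and $n(k)\ge 2^{k(h+\epsilon)}$ for some
  $\epsilon>0$. Then the estimates $Y_k=H(k,X_1^{n(k)})/k$ satisfy
  \begin{align}
    \label{ClaimMean}
    \lim_{k\to\infty}\E Y_k&=h,\\
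    \label{ClaimInf}
    \liminf_{k\to\infty}Y_k&=h\quad\text{a.s.},\\
    \label{ClaimProb}
    \lim_{k\to\infty}P(Y_k-h>\eta)&=0\quad\text{for all }\eta>0.
  \end{align}
\end{theorem}

In view of (\ref{Bias}), the difficulty is to bound $Y_k$ from
below. We know of two earlier approaches. Both show that a sample with
a small empirical entropy would have an improbably short description.
\begin{enumerate}
\item Ornstein and Weiss \cite{OrnsteinWeiss90} proved almost sure
  convergence of the empirical entropy, with the block length taken as
  a function of the sample size. See \cite[Theorem II.3.5]{Shields96}
  and, for disjoint blocks in any dimension,
  \cite[Theorem 3.6]{Kruger13}. In these expositions, the
  Shannon-McMillan theorem, a packing lemma, and a first enumeration
  produce a small library of $k$-blocks that covers most of the
  sample. A second enumeration, of whole samples, is combined with the
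  Shannon-McMillan-Breiman theorem to exclude a much smaller library.
\item D\k{e}bowski \cite{Debowski16} modifies the code of Neuhoff and
  Shields \cite{NeuhoffShields98} and bounds its length from below by
  the Barron inequality and the Shannon-McMillan-Breiman theorem. The
  cost of the code book is controlled by quoting the library theorem
  of \cite{OrnsteinWeiss90} and an estimate from
  \cite{NeuhoffShields98}.
\end{enumerate}

Our proof uses none of these results, since it does not have to
describe the sample. We count \emph{collisions}, i.e., pairs of equal
blocks. Counting all of them would be too crude: already for a biased
coin, it yields the R\'enyi entropy of order two, which is less than
$h$. So we fix $a<h$ and keep only the blocks whose conditional
probability given the past is at most $2^{-ka}$. By the ergodic
theorem, nearly all blocks are kept. The probability that a block is
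kept and repeats a given earlier one is at most $2^{-ka}$, because the
earlier block belongs to the past. The Jensen inequality does the
rest.

The ingredients have precedents. Conditioning on the infinite past, so
that a log-probability becomes an ergodic sum, is one half of the
sandwich argument of Algoet and Cover \cite{AlgoetCover88}.
Kontoyiannis \cite{Kontoyiannis98} bounded recurrence times from below
by observing that earlier blocks are fixed under such conditioning.
D\k{e}bowski \cite[Proposition 4]{Debowski23} applied this observation
to all pairs of blocks, obtaining a bound for the time of the first
repetition in terms of conditional min-entropies. Removing a small
mass to raise a R\'enyi entropy is known as smoothing
\cite{RennerWolf04}. Our contribution is to combine these ideas into a
direct bound for the empirical entropy.

The proof does not use the margin $\epsilon$, and the other half of
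the Algoet-Cover sandwich supplies a matching upper bound. Thus we
also obtain:
\begin{theorem}
  \label{theoAS}
  For a process as in Theorem \ref{theoMain} and any deterministic
  sample sizes such that
  \begin{align}
    \label{WeakN}
    n(k)\ge k\text{ for large }k,\qquad
    \liminf_{k\to\infty}\frac{\log n(k)}{k}\ge h,
  \end{align}
  we have $\lim_{k\to\infty}Y_k=h$ almost surely.
\end{theorem}

This answers the first question raised in \cite{Debowski16} and the
deterministic part of the second. The statement is, however, a variant
of the Ornstein-Weiss theorem, and we claim only the proof.

Besides elementary probability and entropy inequalities, we need two
textbook facts.
\begin{enumerate}
\item \emph{The Birkhoff ergodic theorem.} If the process is
  stationary and ergodic and $U_t=f((X_{t+s})_{s\in\mathbb{Z}})$ is
  integrable, then both $n^{-1}\sum_{t=1}^nU_t$ and
  $n^{-1}\sum_{t=1}^nU_{-t}$ tend to $\E U_0$ almost surely.
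\item \emph{The entropy rate as a conditional entropy.} The
  nonnegative variables $Z_t=-\log P(X_t|X_{-\infty}^{t-1})$ satisfy
  \begin{align}
    \label{Rate}
    \E Z_0=\lim_{m\to\infty}H(X_0|X_{-m}^{-1})=h.
  \end{align}
  The first equality follows from martingale convergence of
  $P(X_0=x|X_{-m}^{-1})$, since entropy is a bounded continuous
  function of a distribution on $\X$. The second follows by averaging
  $H(X_0|X_{-m}^{-1})=H(m+1)-H(m)$ over $m$.
\end{enumerate}

Section \ref{secProof} contains the entire proof of Theorem
\ref{theoMain}. The additional paragraph needed for Theorem
\ref{theoAS} is Section \ref{secProofAS}.

\section{Proof of Theorem \ref{theoMain}}
\label{secProof}

We assume only (\ref{WeakN}), which follows from
$n(k)\ge 2^{k(h+\epsilon)}$. The first three steps show that
\begin{align}
  \label{Lower}
  \liminf_{k\to\infty}Y_k\ge h\quad\text{a.s.}
\end{align}
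This is trivial if $h=0$, so let $h>0$ and fix $a\in(0,h)$. By
(\ref{WeakN}), the number of blocks $N=\lfloor n(k)/k\rfloor$ is at
least $2^{ka}$ for large $k$. Suppressing the dependence on $k$, put
\begin{align}
  q_i(w)&=P\bigl(B_i=w\bigm|X_{-\infty}^{(i-1)k}\bigr),\\
  G&=\bigl\{1\le i\le N: q_i(B_i)\le 2^{-ka}\bigr\}.
\end{align}
We keep the blocks with indices in $G$. Their fraction is
$\gamma=|G|/N$.

\emph{Step 1: Nearly all blocks are kept.} Call a finite interval
$I\subset\mathbb{Z}$ \emph{bad} if $\sum_{t\in I}(Z_t-a)<0$. By the
chain rule,
\begin{align}
  -\log q_i(B_i)=\sum_{t=(i-1)k+1}^{ik}Z_t\quad\text{a.s.},
\end{align}
so every discarded block occupies a bad interval of length $k$.

Since $\E Z_0=h>a$, the ergodic theorem shows that, almost surely, the
sums $\sum_{t=-l}^{-1}(Z_t-a)$ and $\sum_{t=0}^{r}(Z_t-a)$ tend to
$+\infty$ with $l$ and $r$, respectively. In particular both are
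bounded below, so their total is negative for only finitely many pairs
$l,r\ge 0$. That is, only finitely many bad intervals contain $0$.
Hence, if $A_{t,m}$ is the event that $t$ lies in a bad interval of
length at least $m$, then $\lim_{m\to\infty}P(A_{0,m})=0$.

For $k\ge m$, the event $A_{t,m}$ occurs at all $k$ positions $t$ of
each discarded block. Using the ergodic theorem again, we get
\begin{align}
  1-\gamma\le\frac{1}{Nk}\sum_{t=1}^{Nk}\one_{A_{t,m}}
  \xrightarrow[k\to\infty]{}P(A_{0,m})\quad\text{a.s.}
\end{align}
As $m$ is arbitrary, $\gamma\to 1$ almost surely.

\emph{Step 2: Kept blocks rarely collide.} Let
\begin{align}
  C=\bigl|\{(i,j)\in G\times G: B_i=B_j\}\bigr|.
\end{align}
For $j<i$, both $B_j$ and the distribution $q_i$ are functions of
$X_{-\infty}^{(i-1)k}$. Conditioning on this past gives
\begin{align}
  &P(B_i=B_j,\ i\in G)\nonumber\\
  &\quad=\E\bigl[q_i(B_j)\,\one\{q_i(B_j)\le 2^{-ka}\}\bigr]
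    \le 2^{-ka}.
\end{align}
Apply this bound to the later index of each pair with $i\ne j$, and
add at most $N$ pairs with $i=j$. For large $k$, we obtain
\begin{align}
  \E C\le N+N^2\,2^{-ka}\le 2N^2\,2^{-ka}.
\end{align}
By the Markov inequality, the bound
\begin{align}
  \label{Collisions}
  C\le k^2N^2\,2^{-ka}
\end{align}
fails with probability at most $2/k^2$. By the Borel-Cantelli lemma,
it holds almost surely for all large $k$.

\emph{Step 3: Few collisions imply large entropy.} Almost surely, $G$
is nonempty for large $k$. Let $g$ be the empirical distribution of
$(B_i)_{i\in G}$, so that $\sum_wg(w)^2=C/(\gamma N)^2$. The empirical
distribution of all blocks is a mixture in which $g$ has weight
$\gamma$. Using concavity and nonnegativity of entropy, then the
Jensen inequality, and then (\ref{Collisions}), we find
\begin{align}
  kY_k\ge\gamma H(g)
  &\ge-\gamma\log\sum_wg(w)^2\nonumber\\
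  &\ge\gamma\,(ka+2\log\gamma-2\log k).
\end{align}
Since $\gamma\to 1$, it follows that $\liminf_{k}Y_k\ge a$ almost
surely. Letting $a\uparrow h$ along a sequence proves (\ref{Lower}).

\emph{Step 4: Conclusion.} As in \cite{Debowski16}, we finish by
comparing (\ref{Lower}) with (\ref{Bias}). The variables
$(h-Y_k)^+=\max\{h-Y_k,0\}$ lie in $[0,h]$ and tend to $0$ almost
surely, so their expectations tend to $0$. Therefore
\begin{align}
  \E|Y_k-h|&=\E Y_k-h+2\E(h-Y_k)^+\nonumber\\
  &\le\frac{H(k)}{k}-h+2\E(h-Y_k)^+\to 0.
\end{align}
This implies (\ref{ClaimMean}) and (\ref{ClaimProb}). It also implies
that a subsequence of $(Y_k)$ tends to $h$ almost surely, which
together with (\ref{Lower}) gives (\ref{ClaimInf}).
\hfill$\blacksquare$

\section{Proof of Theorem \ref{theoAS}}
\label{secProofAS}

Inequality (\ref{Lower}) was proved under assumption (\ref{WeakN}), so
only the upper limit remains. Fix $m\ge 1$. For $k>m$, define a
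probability distribution on $\X^k$ by
\begin{align}
  Q(w)=|\X|^{-m}\prod_{t=m+1}^{k}
  P\bigl(X_0=w_t\bigm|X_{-m}^{-1}=w_{t-m}^{t-1}\bigr),
\end{align}
where the conditional distribution is taken to be uniform if the
condition has probability zero. The entropy of the empirical
distribution does not exceed its cross entropy with $Q$. Hence, almost
surely,
\begin{align}
  Y_k&\le-\frac{1}{Nk}\sum_{i=1}^N\log Q(B_i)\nonumber\\
  &\le\frac{m\log|\X|}{k}
    +\frac{1}{Nk}\sum_{t=1}^{Nk}\bigl[-\log P(X_t|X_{t-m}^{t-1})\bigr],
\end{align}
where we have added nonnegative terms for the first $m$ positions of
each block. The ergodic theorem now gives
$\limsup_kY_k\le H(X_0|X_{-m}^{-1})$ almost surely. By (\ref{Rate}),
this bound tends to $h$ as $m\to\infty$. \hfill$\blacksquare$

\end{document}
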